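# Bregman proximal augmented Lagrangian without level-boundedness: The exponential kernel and a step-size threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the Bregman proximal augmented Lagrangian method can be run with a primal kernel whose Bregman distance is not level-bounded, such as the sum of exponentials. For convex problems with a saddle-point, and under regularity conditions on the kernels that admit this choice, we show that the primal iterates either converge to a solution or tend to infinity. They converge whenever the solution set is bounded. For solvable linear programs with exponential primal kernel, entropic dual kernel and constant step-size, we identify the recession directions that can cause divergence. If such a direction exists, the exact method diverges from an open set of starting points for all small step-sizes, but converges from every starting point for all large ones. Any positive relative error tolerance then admits divergent runs at every step-size. We compute the exact threshold for three classes of programs. It equals $1/4$ if the constraints are equations and bounds, every variable is bounded above, and the solution set is unbounded.

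**Keywords:** augmented Lagrangian · Bregman distance · exponential multiplier method · level-boundedness · linear programming

**AMS Subject Classification:** 65K05 · 90C05 · 90C25

## 1 Introduction

Laude and Patrinos [9] study the Bregman proximal augmented Lagrangian method with the relative errors of Solodov and Svaiter [14]. With the entropy $\phi$ as dual kernel, it is a proximal version of the exponential method of multipliers [15]. The primal kernel that matches their inner solver [8] is $\psi(x)=\sum_i\exp(x_i)$, the conjugate of the entropy. For a linear program it turns each subproblem into the minimization of a sum of exponentials plus a linear term. In [9, Section 3.1] this kernel is discarded because $D_\psi(x,\cdot)$ is not level-bounded, and its left tail is replaced with a parabola. We ask what happens if it is kept.

For general convex problems that satisfy Assumption 2.1, we show that the Bregman distance between the ergodic average and the last iterate tends to zero. Consequently the primal iterates converge to a solution, without averaging, unless they escape along a recession direction of the solution set (Theorems 3.3 and 3.4). For the exponential kernel this direction must be nonpositive.

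Escape does occur, and it is caused by *small* steps. Consider finding $x\le0$ with step-size $\sigma$. The exact method reads
$$\exp(x^{k+1})=\exp(x^k)-\sigma y^{k+1},\qquad y^{k+1}=y^k\exp(\sigma x^{k+1}).$$
It converges from every starting point if and only if $\sigma>1/4$. Informally, along an escaping run $\log y^{k+1}\approx x^k$, so that $x^k-x^{k-1}\approx\sigma x^{k+1}$. This recurrence has solutions of constant sign only for $\sigma\le1/4$.

We extend this to every solvable linear program $\min\{\langle c,x\rangle:Ax\le b\}$, for constant step-sizes. If there is no $d\ge0$ with $Ad\ge0$, $Ad\ne0$ and $\langle c,d\rangle=0$, all runs converge (Theorem 3.7). Otherwise the following hold.

- The exact method converges from every starting point if $\sigma>1/(4\lambda)$, for an explicit $\lambda=\lambda(A,c)>0$ (Theorem 3.11).
- For all small $\sigma$ it diverges from an open set of starting points (Theorem 3.12). For three classes of programs this happens for all $\sigma\le1/(4\lambda)$ (Corollary 3.13).
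- With any positive error tolerance there is a divergent run for every $\sigma$ (Theorem 3.14).

Level-boundedness is part of the definition of a Bregman function in [3, 9, 14]. The closest later result that we know is [7, Theorem 3.14]. It removes the other Bregman axioms, but keeps coercivity of the distance from a solution in the interior of the kernel's domain. For multipliers on the boundary, [7, 9] obtain subsequential dual and ergodic primal convergence. Recent results on the iterates of related methods concern bounded sequences in minimization [2] and optimistic multiplicative weights [10].

The proof of Theorem 3.3 tests the basic inequality of [9] at a moving average. We borrow the idea of a moving reference point from the analysis of subgradient methods [13, 16]. The constant $1/4$ for the scalar recurrence is classical in oscillation theory [4]. Our main task is to show that it governs escape in an arbitrary linear program.

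Notation for convex analysis follows [12], and Legendre functions are as in [1].

## 2 Preliminaries

Let $F\in\Gamma_0(\mathbb R^n\times\mathbb R^m)$. The primal and dual solution sets are $X^\star=\arg\min F(\cdot,0)$ and $Y^\star=\arg\min F^*(0,\cdot)$. The Lagrangian and the saddle-point operator are
$$L(x,y)=\inf_u F(x,u)-\langle y,u\rangle,\qquad T(x,y)=\partial_xL(x,y)\times\partial_y(-L)(x,y).$$
By [12, Proposition 11.48], $(v,u)\in T(x,y)$ if and only if $(x,u)\in\partial F^*(v,y)$. If $T$ has a zero, then $T^{-1}(0)=X^\star\times Y^\star$. With $L^\star=\min F(\cdot,0)$ we then have $L(x^\star,y)\le L^\star\le L(x,y^\star)$ for $(x^\star,y^\star)\in T^{-1}(0)$ and all $x,y$.

The Bregman distance of a kernel $h$ is $D_h(a,z)=h(a)-h(z)-\langle\nabla h(z),a-z\rangle$. Nonnegativity of $D_h(\frac{a+a'}2,z)$ gives
$$D_h(a,z)+D_h(a',z)\ge h(a)+h(a')-2h\big(\tfrac{a+a'}2\big).\tag{1}$$

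**Assumption 2.1.** *The following hold throughout.*

(i) *$T^{-1}(0)\neq\emptyset$.*

(ii) *$\phi\in\Gamma_0(\mathbb R^m)$ is Legendre and Bregman. That is, in addition to being Legendre, it is strictly convex and continuous on its closed domain, $D_\phi(y,\cdot)$ is level-bounded for $y\in\operatorname{dom}\phi$, and $D_\phi(y,y^k)\to0$ whenever $\operatorname{int}\operatorname{dom}\phi\ni y^k\to y$. Moreover, $\operatorname{dom}F^*\subseteq\mathbb R^n\times\operatorname{dom}\phi$.*

(iii) *$\psi:\mathbb R^n\to\mathbb R$ is Legendre, and $\psi^*$ is strictly convex and continuous relative to its domain.*

(iv) *The step-sizes satisfy $\inf_k\sigma_k>0$, and the tolerance satisfies $0\le\rho<1$.*

Condition (iii) holds for every finite Legendre function that is super-coercive or separable.

Our main example is the linear program
$$\min_{x\in\mathbb R^n}\ \langle c,x\rangle\quad\text{subject to}\quad Ax\le b.\tag{2}$$
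Here $F(x,u)=\langle c,x\rangle$ if $Ax+u\le b$ and $+\infty$ otherwise. As for any inequality constraints, $\operatorname{dom}F^*\subseteq\mathbb R^n\times\mathbb R^m_+$. Hence the entropy $\phi(y)=\sum_ly_l\log y_l-y_l$ satisfies (ii). We use three classical facts.

- *Hoffman's bound* [6]. The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints.
- *Strict complementarity* [5]. If (2) is solvable, there are $x^\circ\in X^\star$ and $y^\circ\in Y^\star$ with $b-Ax^\circ+y^\circ>0$.
- *Conformal decomposition* [11]. Call a nonzero vector of a subspace elementary if its support is minimal. There are finitely many such vectors up to scaling. Every vector $w$ of the subspace is a sum of elementary vectors whose $l$-th entries lie between $0$ and $w_l$ for all $l$.

## 3 Bregman proximal augmented Lagrangian without level-boundedness

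Write $p^k=\nabla\psi(x^k)$. A *run* of the method of [9] is a sequence with $y^k\in\operatorname{int}\operatorname{dom}\phi$ and
$$(v^{k+1},u^{k+1})\in T(s^{k+1},y^{k+1}),\tag{3}$$
$$p^{k+1}=p^k-\sigma_kv^{k+1},\qquad\nabla\phi(y^{k+1})=\nabla\phi(y^k)-\sigma_ku^{k+1},\tag{4}$$
$$D_\psi(s^{k+1},x^{k+1})\le\rho R_k,\qquad R_k:=D_\psi(s^{k+1},x^k)+D_\phi(y^{k+1},y^k).\tag{5}$$
The *exact* method has $\rho=0$, so that $s^k=x^k$. We put
$$E_k(x,y)=D_\psi(x,x^k)+D_\phi(y,y^k),\qquad\breve s^K=\frac{\sum_{k<K}\sigma_ks^{k+1}}{\sum_{k<K}\sigma_k}.$$

The first lemma is contained in the proof of [9, Lemma 3.8].

**Lemma 3.1.** *For $x\in\mathbb R^n$ and $y\in\operatorname{dom}\phi$,*
$$\begin{aligned}\sigma_k\big(L(s^{k+1},y)-L(x,y^{k+1})\big)&\le\sigma_k\big(\langle v^{k+1},s^{k+1}-x\rangle+\langle u^{k+1},y^{k+1}-y\rangle\big)\\&\le E_k(x,y)-E_{k+1}(x,y)-(1-\rho)R_k.\end{aligned}\tag{6}$$

*Proof.* The first inequality is the sum of the two subgradient inequalities in (3). By (4) and the definition of the Bregman distance, the middle term equals $E_k(x,y)-E_{k+1}(x,y)+D_\psi(s^{k+1},x^{k+1})-R_k$. Now apply (5). □

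**Lemma 3.2.** *For $(x^\star,y^\star)\in T^{-1}(0)$ the sequence $E_k(x^\star,y^\star)$ is nonincreasing, and $R_k\to0$. The sequence $p^k$ is bounded, with limit points in $\operatorname{dom}\psi^*$. The multipliers $y^k$ converge to some $y^\infty\in Y^\star$.*

*Proof.* The left side of (6) is nonnegative at $(x^\star,y^\star)$. This proves the first sentence and shows that $y^k$ is bounded. We have
$$D_\psi(x^\star,x^k)=\psi(x^\star)+\psi^*(p^k)-\langle x^\star,p^k\rangle.$$
The right side is lsc in $p^k$, and it is level-bounded because $\psi$ is finite. This proves the second sentence.

Both $D_{\psi^*}(p^k,\nabla\psi(s^{k+1}))$ and $D_{\psi^*}(p^{k+1},\nabla\psi(s^{k+1}))$ are at most $R_k$. By (1) and Assumption 2.1(iii), every limit point of $(p^k,p^{k+1})$ has two equal components. Hence $v^k\to0$. Since $(s^k,u^k)\in\partial F^*(v^k,y^k)$,
$$F^*(v^k,y^k)\le F^*(0,y^\star)+\langle v^k,x^\star\rangle+\big(\langle v^k,s^k-x^\star\rangle+\langle u^k,y^k-y^\star\rangle\big).$$
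The bracket tends to zero by (6). By lower semicontinuity, all limit points of $y^k$ lie in $Y^\star$.

Let $y',y''$ be two limit points. The difference $D_\phi(y',y^k)-D_\phi(y'',y^k)=E_k(x^\star,y')-E_k(x^\star,y'')$ converges. Its limit is nonpositive along a subsequence tending to $y'$, and nonnegative along one tending to $y''$. So the limit is zero, and $D_\phi(y'',y^k)\to0$ along the first subsequence. Inequality (1) with $a'=z=y^k$ gives $y'=y''$. □

**Theorem 3.3** (the last iterate follows the average). *Every run satisfies $D_\psi(\breve s^K,x^K)\to0$.*

*Proof.* Fix $x^\star\in X^\star$ and $j\ge1$. Let $E_\infty=\lim_kE_k(x^\star,y^\infty)$ and $\delta_j=E_j(x^\star,y^\infty)-E_\infty$. For $K>j$ put
$$\tau_K=\sum_{k=j}^{K-1}\sigma_k,\qquad z^K=\frac1{\tau_K}\sum_{k=j}^{K-1}\sigma_ks^{k+1},\qquad W_K=E_K(z^K,y^\infty).$$
Sum (6) over $j\le k<K$ with $x=x^\star$ and $y=y^{K+1}$. Convexity of $L(\cdot,y)$ gives
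$$\tau_K\big(L(z^K,y^{K+1})-L^\star\big)\le\varepsilon_K:=D_\psi(x^\star,x^j)-D_\psi(x^\star,x^K)+D_\phi(y^{K+1},y^j).$$
Since $y^K\to y^\infty$, we have $\varepsilon_K\to\delta_j$.

Next apply (6) with $k=K$, $x=z^K$ and $y=y^\infty$. As $L(s^{K+1},y^\infty)\ge L^\star$, this gives $E_{K+1}(z^K,y^\infty)\le W_K+\sigma_K\varepsilon_K/\tau_K$. By convexity of $E_{K+1}(\cdot,y^\infty)$,
$$\tau_{K+1}W_{K+1}\le\tau_KW_K+\sigma_K\big(\varepsilon_K+D_\psi(s^{K+1},x^{K+1})+D_\phi(y^\infty,y^{K+1})\big).$$
The bracket tends to $\delta_j$ and $\tau_K\to\infty$. Therefore $\limsup_KW_K\le\delta_j$.

Finally, $\breve s^K$ is a convex combination of $\breve s^j$ and $z^K$ in which the weight of $\breve s^j$ tends to zero. The distance $D_\psi(\breve s^j,x^K)$ is bounded in $K$, because $D_\psi(x^\star,x^K)$ and $p^K$ are bounded. Hence $\limsup_KD_\psi(\breve s^K,x^K)\le\delta_j$. Let $j\to\infty$. □

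**Theorem 3.4** (convergence or escape). *For every run, one of the following holds.*

(i) *$x^k$ converges to a point of $X^\star$.*

(ii) *$\|x^k\|\to\infty$ and $\|\breve s^K\|\to\infty$. Every limit point of $\breve s^K/\|\breve s^K\|$ is a recession direction of $X^\star$ and is normal to $\operatorname{dom}\psi^*$ at a point of $\operatorname{dom}\psi^*$.*

*In particular, (i) holds if $X^\star$ is bounded or $\operatorname{dom}\psi^*$ is open. For $\psi(x)=\sum_i\exp(x_i)$ it holds if $X^\star$ has no nonzero recession direction in $-\mathbb R^n_+$.*

*Proof.* Fix $x^\star\in X^\star$. For $(v,y)\in\operatorname{dom}F^*$, the Fenchel–Young inequality and (6) give
$$\langle v,\breve s^K\rangle-F^*(v,y)\le L(\breve s^K,y)\le L^\star+E_0(x^\star,y)\Big/\sum_{k<K}\sigma_k.\tag{7}$$
Recall that $F(x,0)=\sup_{v,y}\langle v,x\rangle-F^*(v,y)$.

Suppose that $\breve s^K\to\bar x$ along a subsequence. Then $\bar x\in X^\star$ by (7). By Theorem 3.3 and boundedness of $p^K$, we have $E_K(\bar x,y^\infty)\to0$ along this subsequence. By monotonicity the same holds for the whole sequence. Thus every limit point $\bar p$ of $p^k$ satisfies $\psi(\bar x)+\psi^*(\bar p)\le\langle\bar x,\bar p\rangle$, which means $\bar p=\nabla\psi(\bar x)$. Hence $x^k=\nabla\psi^*(p^k)\to\bar x$.

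Otherwise $\|\breve s^K\|\to\infty$. Take any subsequence along which $\breve s^K/\|\breve s^K\|\to d$ and $p^K\to\bar p$. By (7), $\langle v,d\rangle\le0$ for all $(v,y)\in\operatorname{dom}F^*$. Thus $F(x^\star+td,0)\le F(x^\star,0)$ for $t\ge0$. For $q\in\operatorname{dom}\psi^*$,
$$D_\psi(\breve s^K,x^K)\ge\langle q-p^K,\breve s^K\rangle-\psi^*(q)-\psi(0).$$
Dividing by $\|\breve s^K\|$ gives $\langle q-\bar p,d\rangle\le0$. So $d$ is normal to $\operatorname{dom}\psi^*$ at $\bar p$, and $\bar p$ is a boundary point. A bounded subsequence of $x^K$ would produce an interior $\bar p$, so none exists. □

From now on $\psi(x)=\sum_i\exp(x_i)$, $\phi$ is the entropy, and $\sigma_k=\sigma$ is constant. This $\sigma$ is the reciprocal of the parameter used in [9, Section 3.1]. For nonlinear constraints, escape can occur at every step-size.

**Example 3.5.** Minimize the zero function on $\mathbb R$ subject to $\exp(x/2)-1\le0$. The exact method satisfies
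$$\tfrac\sigma2y^{k+1}\exp(x^{k+1}/2)\le\exp(x^k),\qquad y^{k+1}\ge\exp(-\sigma)y^k.$$
Hence $x^{k+1}\le2x^k+C(k+1)$, where $C>0$ depends only on $\sigma$ and $y^0$. If $x^0\le-1-2C$, induction gives $x^k\le-2^k-C(k+2)$.

### 3.1 Linear programs and their escape sets

Assume that (2) is solvable. With entrywise operations, $p^k=\exp(x^k)$ and (3)–(4) become
$$\log y^{k+1}=\log y^k+\sigma(As^{k+1}-b),\qquad p^{k+1}=p^k-\sigma(c+A^\top y^{k+1}).\tag{8}$$
The exact step minimizes
$$\sigma\langle c,x\rangle+\sum_ly^k_l\exp\big(\sigma(Ax-b)_l\big)+\psi(x)-\langle p^k,x\rangle.$$
The first two terms have a sum that is bounded below, because $c=-A^\top y^\star$ for $y^\star\in Y^\star$. The remainder is coercive and strictly convex. So the exact step exists and is unique. We will also use
$$D_\psi(x,x')=D_\phi(\exp x',\exp x),\qquad D_\phi(y,y')\ge\sum_l\big(\sqrt{y_l}-\sqrt{y'_l}\big)^2.\tag{9}$$

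Below, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $C$ is a constant that does not depend on $k$ and may change from line to line. We write $x_I$ for the vector obtained by setting the entries outside $I$ to zero, and $\mathbb R^I$ for the space of such vectors. The matrix $A_B$ is obtained by setting the rows outside $B$ to zero. Logarithms such as $\log y_B$ are taken on $B$ only.

The nonpositive recession directions of $X^\star$ form the cone $-\mathcal C$, where
$$\mathcal C=\{d\ge0:Ad\ge0,\ \langle c,d\rangle=0\}.$$
We call the members of $\mathcal I=\{\operatorname{supp}d:d\in\mathcal C,\ Ad\ne0\}$ *escape sets*. For $I\in\mathcal I$ let $H$ be its complement, and put
$$\mathcal C_I=\mathcal C\cap\mathbb R^I,\qquad J=\bigcup_{d\in\mathcal C_I}\operatorname{supp}(Ad),\qquad V_I=\{d\in\mathbb R^I:(Ad)_l=0\text{ for }l\notin J\}.$$
Fix $\bar d\in\mathcal C_I$ with $\operatorname{supp}\bar d=I$ and $\operatorname{supp}(A\bar d)=J$. It is obtained by adding finitely many elements of $\mathcal C_I$. Define
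$$\lambda_I'=\max\Big\{\min_{l\in J}(Ad)_l:d\in\mathcal C_I,\ \|d\|\le1\Big\},\qquad\lambda_I''=\inf\Big\{\min_{l\in J}(Ad)_l:d\in V_I,\ \min_{i\in I}d_i\ge1\Big\},$$
$$\lambda_I=\max\{\lambda_I',\lambda_I''\}>0,\qquad\lambda=\min_{I\in\mathcal I}\lambda_I.$$

**Lemma 3.6.** *Let $I\in\mathcal I$, $y^\star\in Y^\star$ and $B=\operatorname{supp}y^\star$. For $d\in\mathbb R^I$ let $\operatorname{res}(d)=\|[-Ad]_+\|+\|A_Bd\|$.*

(i) *$J\cap B=\emptyset$, $c\perp V_I$, and $\operatorname{dist}(d,V_I)\le C\operatorname{res}(d)$ for $d\in\mathbb R^I$.*

(ii) *If $I$ is minimal in $\mathcal I$, there is $\kappa=\kappa(A,c,I)>0$ with $\min_{i\in I}d_i\ge\kappa\|d\|-C\operatorname{res}(d)$ for $d\in\mathbb R^I$.*

(iii) *If $\mathcal C_I$ is a ray and $\bar d$ is scaled to $\min_{i\in I}\bar d_i=1$, then $V_I=\mathbb R\bar d$ and $\lambda_I=\min_{l\in J}(A\bar d)_l$.*

*Proof.* The identity $\langle c,d\rangle=-\langle y^\star,Ad\rangle$ gives $J\cap B=\emptyset$ and $c\perp V_I$. It also shows that
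$$\mathcal K:=\{d\in\mathbb R^I:Ad\ge0,\ \langle c,d\rangle=0\}=\{d\in\mathbb R^I:\operatorname{res}(d)=0\}.$$
For $d\in\mathcal K$ and small $t>0$ we have $\bar d+td\in\mathcal C_I$. Hence $\mathcal K\subseteq V_I$, and Hoffman's bound for $\mathcal K$ proves (i).

For (ii), suppose that $0\ne d\in\mathcal K$ has a nonpositive entry in $I$. For some $t\in(0,1]$, the vector $d'=(1-t)\bar d+td$ lies in $\mathcal C$ and has support strictly smaller than $I$. Minimality forces $Ad'=0$. Hence $t=1$, $d\ge0$ and $Ad=0$. Subtracting a suitable multiple of $d$ from $\bar d$ now produces a smaller escape set, a contradiction. By compactness, $\min_Id_i\ge\kappa\|d\|$ on $\mathcal K$. Hoffman's bound gives (ii).

For (iii), every $d\in V_I$ satisfies $\bar d+td\in\mathcal C_I$ for small $t$. Thus $V_I=\mathbb R\bar d$, and $\lambda_I'\le\lambda_I''=\min_J(A\bar d)_l$. □

By (8), every run satisfies
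$$\langle d,p^k-p^{k+1}\rangle=\sigma\langle Ad,y^{k+1}\rangle\qquad\text{whenever }\langle c,d\rangle=0.\tag{10}$$

**Theorem 3.7.** *For every run, $p^k$ converges to some $p^\infty\ge0$. Let $I=\{i:p_i^\infty=0\}$. If $I=\emptyset$, then $x^k$ converges to a solution. Otherwise $I\in\mathcal I$, and the set $X^\infty=\{x\in X^\star:x_H=\lim_kx_H^k\}$ is nonempty. In particular, all runs converge if $\mathcal I=\emptyset$.*

*Proof.* Let $B=\operatorname{supp}y^\infty$, so that $X^\star=\{x:Ax\le b,\ A_Bx=b_B\}$. By (8),
$$A\breve s^K-b=(\log y^K-\log y^0)/(\sigma K).$$
Hoffman's bound yields $z^K\in X^\star$ with $z^K-\breve s^K\to0$. Theorem 3.3 and (9) then give $\exp(z^K)-p^K\to0$.

For $z,z'\in X^\star$ the difference $E_k(z,y^\infty)-E_k(z',y^\infty)$ converges, and hence so does $\langle p^k,z-z'\rangle$. Any two limit points $p',p''$ of $p^k$ therefore satisfy $\langle p'-p'',z^{K'}-z^{K''}\rangle=0$ for all $K',K''$. Choose these indices along subsequences converging to $p'$ and $p''$. Every summand with $p_i'\ne p_i''$ is then eventually positive, and the others vanish. Thus $p'=p''$.

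If $I=\emptyset$, Theorem 3.4 applies. Let $I\ne\emptyset$. Projections of polyhedra are closed, so $X^\infty\neq\emptyset$. By Hoffman's bound, $\operatorname{dist}(z^K,X^\infty)\to0$, while $z_i^K\to-\infty$ for all $i\in I$. Since $X^\infty$ is the sum of a polytope and its recession cone, there is $d\in\mathcal C$ with support $I$. If $Ad=0$, then (10) would give $\langle d,p^k\rangle=\langle d,p^0\rangle>0$ for all $k$, contradicting $p_I^k\to0$. □

For $I\in\mathcal I$ we measure escape by
$$P_k=\sum_{i\in I}p_i^k,\qquad\mu_k=\min_{i\in I}(-x_i^k)=-\log P_k+O(1),\qquad S^k=-\sum_{j=1}^kx_I^j.$$
Taking $d=\bar d$ in (10) shows that every run satisfies
$$P_{k+1}\le CP_k,\qquad\|y_J^{k+1}\|\le CP_k\le C\exp(-\mu_k).\tag{11}$$

**Lemma 3.8.** *Let $\rho=0$, and let $I$ and $B$ be as in Lemma 3.6. Suppose that $\|\log y^0\|$, $\|x_H^k\|$, $\|y^k\|$ and $\|\log y_B^k\|$ are at most $\Theta$ for all $k$. Then*
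$$\operatorname{dist}(S^k,V_I)\le C(k+1),\qquad\sigma(AS^{k+1})_l\ge\mu_k-C(k+1)\quad(l\in J),\tag{12}$$
*where $C$ depends on the run only through $\Theta$.*

*Proof.* Summing (8) gives $\sigma AS^k=-\log y^k+O(k+1)$. Hence $\operatorname{res}(S^k)=O(k+1)$. Apply Lemma 3.6(i) and (11). □

### 3.2 Convergence for large step-sizes

In this subsection we fix an exact run that does not converge. We take $I$ from Theorem 3.7, put $B=\operatorname{supp}y^\infty$, and let $N$ be the complement of $B$. All estimates are for large $k$. We show that $P_k$ decays first linearly and then superlinearly, after which the scalar recurrence emerges.

**Lemma 3.9.** *There is $q\in(0,1)$ with $P_k/q^k\to0$.*

*Proof.* Since $D_\phi(y^\star,y^k)$ is bounded for each $y^\star\in Y^\star$, all dual solutions are supported in $B$. By strict complementarity, some $x^\circ\in X^\star$ is slack on all rows in $N$. For any $x^\star\in X^\star$, inequality (6) reads
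$$\sigma\langle b-Ax^\star,y^k\rangle+R_{k-1}\le E_{k-1}(x^\star,y^\infty)-E_k(x^\star,y^\infty).\tag{13}$$
Taking $x^\star=x^\circ$ shows that $\|y_N^k\|_1$ is summable.

Now choose $x^\star\in X^\infty$ whose set $N_1\subseteq N$ of slack rows is maximal, and put $N_0=N\setminus N_1$. Since $x^\star-\bar d\in X^\infty$, we have $J\subseteq N_1$. Define
$$Z_k=\sum_{j>k}\|y_N^j\|_1,\qquad Z_k'=\sum_{j>k}\|y_{N_1}^j\|_1,\qquad\pi_k=\|p^k-p^\infty\|,$$
$$r_k=\|p^k-p^{k-1}\|+\|y^k-y^{k-1}\|,\qquad G_k=E_k(x^\star,y^\infty)-\sum_{i\in I}\exp(x_i^\star).$$
The sequence $G_k$ decreases to zero. A coordinate $i\in I$ contributes $p_i^k(x_i^k-x_i^\star-1)\le0$ to it. Therefore
$$G_k\le C\big(\pi_k^2+\|y_B^k-y_B^\infty\|^2+\|y_N^k\|\big).\tag{14}$$
From (9) and (13) we obtain
$$r_k^2+\|y_{N_1}^k\|_1\le C(G_{k-1}-G_k),\qquad Z_k'\le CG_k.\tag{15}$$
Since $c=-A^\top y^\infty$, summing (10) gives
$$\langle d,p^k-p^\infty\rangle=\sigma\sum_{j>k}\langle Ad,y_N^j\rangle\qquad\text{whenever }A_Bd=0.\tag{16}$$
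For $d=\bar d$ this shows $P_k\le CZ_k'$.

*Step 1: an error bound.* By (8), $\log y_B^k-\log y_B^0\in\operatorname{rge}A_B$. Thus $\log y_B^k-\log y_B^\infty=A_B\xi$ with $\|\xi\|\le C\|y_B^k-y_B^\infty\|$. Pairing this with $y_B^k-y_B^\infty$ gives
$$\|y_B^k-y_B^\infty\|\le C\|A^\top(y_B^k-y_B^\infty)\|\le C(r_k+\|y_N^k\|).$$

By (16), $p^k-p^\infty$ is within $CZ_k$ of $\operatorname{rge}A_B^\top$. Its part on $I$ is also $O(Z_k)$. Hence it is within $CZ_k$ of a vector $g=A_B^\top\zeta$ with $g_I=0$ and $\|\zeta\|\le C(\pi_k+Z_k)$. Moreover,
$$\sigma A_B(x^k-x^\star)=\log y_B^k-\log y_B^{k-1}=O(r_k).$$
As $\|x_H^k-x_H^\star\|\le C\pi_k$, we obtain
$$\begin{aligned}\pi_k^2&\le CZ_k^2+C\langle p_H^k-p_H^\infty,x_H^k-x_H^\star\rangle\\&\le C\big(Z_k^2+Z_k\pi_k+(\pi_k+Z_k)r_k\big).\end{aligned}$$
Thus $\pi_k\le C(Z_k+r_k)$. Together with (14) this gives
$$G_k+\pi_k^2\le C\big(Z_k^2+r_k^2+\|y_N^k\|\big).\tag{17}$$

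*Step 2: $N_0$ is empty.* Suppose otherwise, and consider the convex quadratic program
$$\min_d\ \tfrac12\sum_ip_i^\infty d_i^2\quad\text{subject to}\quad A_Bd=0,\quad(Ad)_l\ge1\ \ (l\in N_0).$$
A multiple of $x^\star-x^\circ$ is feasible, and the objective is bounded below. So there are a solution $d$ and a multiplier $w$ supported in $B\cup N_0$, with $w_{N_0}\ge0$ and $(A^\top w)_i=p_i^\infty d_i$.

We have $d_H\ne0$, since otherwise $x^\star-td$ would contradict the maximality of $N_1$ for small $t>0$. Hence $\langle w,Ad\rangle>0$ and $w_{N_0}\ne0$. It follows that $\langle w,\log y^k\rangle\to-\infty$. On the other hand, (8) and (15)–(17) give
$$\begin{aligned}\sigma^{-1}\langle w,\log y^k-\log y^{k-1}\rangle&=\sum_{i\in H}d_ip_i^\infty(x_i^k-x_i^\star)\\&\ge\langle d,p^k-p^\infty\rangle-C(\pi_k^2+P_k)\\&\ge\sigma Z_k-C(\pi_k^2+Z_k')\\&\ge\sigma Z_k-CZ_k^2-C(r_k^2+\|y_N^k\|).\end{aligned}$$
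Since $Z_k\to0$, the right side is bounded below by a summable sequence. This is a contradiction.

*Step 3.* Now $N=N_1$. By (15) and (17), $G_k\le CG_k^2+C(G_{k-1}-G_k)$. Hence $G_k\to0$ linearly, and $P_k\le CG_k$. □

**Lemma 3.10.** *$P_{k+1}/P_k\to0$. In particular, $\mu_k/k\to\infty$.*

*Proof.* Apply the conformal decomposition in the subspace $\{(w,(A^\top w)_I):w\in\mathbb R^m\}$, and collect the summands whose second component is nonzero. Every $w\in\mathbb R^m$ can then be written as
$$w=g+\sum_\nu z^\nu,\qquad\|g\|\le C\|(A^\top w)_I\|,\qquad(A^\top z^\nu)_I=0.\tag{18}$$
Here the $l$-th entry of each summand lies between $0$ and $w_l$, and $\|z^\nu\|_1\le C|z_l^\nu|$ for $l\in\operatorname{supp}z^\nu$.

Put $\Delta=\log y^{k+1}-\log y^k$. By (8) and (11),
$$\Delta=\sigma Ax_I^{k+1}+\beta,\quad\|\beta\|\le C,\qquad\sigma\big(A^\top(y^{k+1}-y^\infty)\big)_I=p_I^k-p_I^{k+1}=O(P_k).$$

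First apply (18) to $w=y^{k+1}-y^k$, which has the same signs as $\Delta$. Then $\|g\|\le CP_{k-1}$, and
$$\sum_l|z_l^\nu||\Delta_l|=\langle z^\nu,\Delta\rangle=\langle z^\nu,\beta\rangle\le C\|z^\nu\|_1.$$
So $\Delta$ is bounded on the support of each $z^\nu$. Outside these supports $w_l=g_l$. Thus for each row $l$,
$$|\Delta_l|\le C\qquad\text{or}\qquad|y_l^{k+1}-y_l^k|\le CP_{k-1}.\tag{19}$$

Next apply (18) to $w=y^{k+1}-y^\infty$. Now $\|g\|\le CP_k$, and $0\le g_l\le y_l^{k+1}$ for $l\in N$. Moreover,
$$\langle p_I^k-p_I^{k+1},x_I^{k+1}\rangle=\sigma\langle g,Ax_I^{k+1}\rangle=\langle g,\Delta-\beta\rangle.$$
Rows with $|\Delta_l|\le C$, which include those in $B$, contribute $O(P_k)$. For the other rows, (19) gives
$$g_l\Delta_l\ge-y_l^{k+1}\big[\log(y_l^k/y_l^{k+1})\big]_+\ge-|y_l^k-y_l^{k+1}|\ge-CP_{k-1}.$$
By convexity of the entropy $\psi^*$,
$$\psi^*(p_I^k)-\psi^*(p_I^{k+1})\ge\langle p_I^k-p_I^{k+1},x_I^{k+1}\rangle\ge-CP_{k-1}.$$
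Sum from $k$ to infinity and use $\psi^*(p_I^k)\le-\mu_kP_k$. This yields
$$\mu_kP_k\le C\sum_{j\ge k-1}P_j.\tag{20}$$

Let $U_k=\max_{j\ge k}P_j/q^j$, which exists by Lemma 3.9. Applying (20) at every index $j\ge k$ gives $U_k\le\varepsilon_kU_{k-1}$ with $\varepsilon_k=C/\inf_{j\ge k}\mu_j\to0$. Once $\varepsilon_k<1$, the maximum defining $U_{k-1}$ is attained at $k-1$. Hence $P_k\le\varepsilon_kqP_{k-1}$. □

**Theorem 3.11** (convergence for large step-sizes). *Let $\rho=0$ and $\mathcal I\neq\emptyset$. If $4\sigma\lambda>1$, then $x^k$ converges to a solution of (2) from every starting point.*

*Proof.* Consider the nonconvergent run fixed above. Put $\eta_k=\|y_J^{k+1}\|_1$ and $\nu_k=-\log\eta_k$. By (10) with $d=\bar d$ and Lemma 3.10, $\eta_k$ lies between two positive multiples of $P_k$. Thus $\nu_k=\mu_k+O(1)$.

By Lemma 3.8 there is $d\in V_I$ with $d=-x_I^{k+1}+O(k)$. Hence
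$$\Delta:=\log y^{k+1}-\log y^k=-\sigma Ad+O(k),$$
and $k=o(\mu_{k+1})$ by Lemma 3.10. We claim that
$$\nu_k-\nu_{k-1}\ge(1-o(1))\,\sigma\lambda_I\,\nu_{k+1}.\tag{21}$$

Suppose first that $\lambda_I=\lambda_I''$. Since $\min_Id_i\ge(1-o(1))\mu_{k+1}$, we have $\Delta_l\le-(1-o(1))\sigma\lambda_I\mu_{k+1}$ for every $l\in J$. This implies (21).

Suppose now that $\lambda_I=\lambda_I'$. Inserting a maximizer in the definition of $\lambda_I'$ into (10) gives $\sigma\lambda_I\eta_k\le P_k$. The log-sum inequality and (10), applied to $d\in V_I$, give
$$\begin{aligned}-\eta_k(\nu_k-\nu_{k-1})&\le\langle y_J^{k+1},\Delta\rangle\\&=-\langle d,p^k-p^{k+1}\rangle+O(kP_k)\\&=\langle x_I^{k+1},p^k-p^{k+1}\rangle+O(kP_k)\\&\le-\mu_{k+1}P_k+n\mu_{k+1}P_{k+1}+O(kP_k).\end{aligned}$$
The last step uses that $t\exp(-t)$ decreases for $t\ge1$. By Lemma 3.10 the right side equals $-(1-o(1))\mu_{k+1}P_k$. This proves (21).

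Choose $\gamma$ with $1/4<\gamma<\sigma\lambda_I$. By (21), the ratios $\omega_k=\nu_{k-1}/\nu_k$ eventually lie in $(0,1)$ and satisfy
$$\omega_{k+1}\ge\frac{\gamma}{1-\omega_k}\ge4\gamma\,\omega_k.$$
They would grow geometrically, a contradiction. □

### 3.3 Divergence for small step-sizes and for relative errors

Fix $I\in\mathcal I$ and $(x^\star,y^\star)\in T^{-1}(0)$, and let $B=\operatorname{supp}y^\star$. Choose $\delta>0$ with $\delta<\exp(x_i^\star)$ for all $i\in H$. Then
$$E_k(x^\star,y^\star)\le\delta\quad\Longrightarrow\quad\|x_H^k\|,\ \|y^k\|,\ \|\log y_B^k\|\le\Theta\tag{22}$$
for a constant $\Theta$. Subtracting a multiple of $\bar d$ from $x^\star$, we may assume that $\sum_{i\in I}\exp(x_i^\star)\le\delta/2$.

Let $\mathcal U$ be a nonempty open set of pairs $(x_H^0,y^0)$ on which $\log y^0$ is bounded and
$$D_\psi(x_H^\star,x_H^0)+D_\phi(y^\star,y^0)<\delta/2.$$
We consider starting points with $(x_H^0,y^0)\in\mathcal U$ and $\mu_0>M$, where $M\ge\max\{1,\|x_I^\star\|\}$. They form a nonempty open set. Each coordinate $i\in I$ contributes at most $\exp(x_i^\star)$ to $E_0(x^\star,y^\star)$. Hence $E_k(x^\star,y^\star)\le\delta$ along every run. For $\rho=0$, Lemma 3.8 therefore applies with a constant that is independent of $M$.

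**Theorem 3.12** (divergence of the exact method). *Let $\rho=0$ and $I\in\mathcal I$. Assume one of the following.*

(i) *$I$ is minimal in $\mathcal I$ and $\sigma\le\kappa/(16\|A\|)$, with $\kappa$ from Lemma 3.6.*

(ii) *$\mathcal C_I$ is a ray and $4\sigma\lambda_I\le1$.*

*Then there is a nonempty open set of starting points from which $x_i^k\le-2^k$ for all $i\in I$ and all $k$.*

*Proof.* We use the starting points above, with $M$ large.

(i) We prove by induction that $\mu_k\ge2^kM$ and $\|S^k\|\le4\mu_k/\kappa$. This holds for $k=0$. Given it for $k$, the errors $C(k+1)$ below are at most $\mu_k/4$ if $M$ is large.

Put $a=S^{k+1}-S^k=-x_I^{k+1}$. For $l\in J$, (12) gives
$$\sigma(Aa)_l\ge\mu_k-C(k+1)-\sigma\|A\|\|S^k\|\ge\mu_k/2.$$
Hence $\|a\|\ge8\mu_k/\kappa$. Outside $J$ the entries of $Aa$ are $O(k+1)$ by (12), so $\operatorname{res}(a)=O(k+1)$. Lemma 3.6(ii) yields
$$\mu_{k+1}\ge\kappa\|a\|-C(k+1)\ge\kappa\|a\|/2\ge4\mu_k.$$
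Finally, $\|S^{k+1}\|\le(4\mu_k+2\mu_{k+1})/\kappa\le4\mu_{k+1}/\kappa$.

(ii) Scale $\bar d$ as in Lemma 3.6(iii). By (12) we can write $S^k=t_k\bar d+O(k+1)$ with $t_0=0$, and
$$\sigma\lambda_It_{k+1}\ge\mu_k-C(k+1).$$
In particular, $t_1$ is as large as we wish if $M$ is large. For a fixed constant $C_0$, any $k\ge1$ with $t_k\ge t_{k-1}$ satisfies
$$\mu_k\ge t_k-t_{k-1}-C_0(k+1),\qquad t_{k+1}\ge4(t_k-t_{k-1})-C_0(k+1).$$
The second inequality can be written as
$$t_{k+1}-2t_k\ge2(t_k-2t_{k-1})-C_0(k+1).$$
If $t_1\ge2+3C_0$, induction gives $t_k\ge t_{k-1}\ge0$ and $t_k-2t_{k-1}\ge2^k+C_0(k+2)$ for all $k\ge1$. Thus $\mu_k\ge2^k$. □

**Corollary 3.13** (exact thresholds). *Let $\rho=0$ and $\mathcal I\ne\emptyset$. Suppose that $\lambda=\lambda_I$ for some $I\in\mathcal I$ such that $\mathcal C_I$ is a ray. Then the method converges from every starting point if and only if $\sigma>1/(4\lambda)$. This applies in the following cases.*

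(i) *$\mathcal C=\mathbb R_+d$. Then $\lambda$ is the smallest positive entry of $Ad$ divided by the smallest positive entry of $d$.*

(ii) *$A\ge0$. Then $\lambda=\min\{A_{li}:A_{li}>0,\ c_i=0\}$.*

(iii) *The constraints consist of linear equations, each written as two inequalities, a bound $x_i\le b_i$ for every variable, and possibly some bounds $-x_i\le b_i'$. Then $\mathcal I\neq\emptyset$ if and only if $X^\star$ is unbounded, and in this case $\lambda=1$.*

*Proof.* The equivalence follows from Theorems 3.11 and 3.12(ii). Case (i) is Lemma 3.6(iii).

In case (ii) we have $c\le0$. So $\mathcal C$ consists of the nonnegative vectors supported in $\{i:c_i=0\}$. Every $\lambda_I''$ is at least the stated minimum. If this minimum is attained in column $i$, then $\mathcal C_{\{i\}}$ is a ray and $\lambda_{\{i\}}$ equals it.

In case (iii), $-\mathcal C$ is the whole recession cone of $X^\star$, and $Ad\neq0$ for $d\ne0$. For $I\in\mathcal I$ the rows in $J$ are the upper bounds of the variables in $I$. Hence $\lambda_I'\le\lambda_I''=1$. The cone $\mathcal C$ is the intersection of a subspace with $\mathbb R^n_+$, so $\mathcal C_I$ is a ray for every minimal $I$. □

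Large step-sizes do not protect the inexact method, however small its tolerance.

**Theorem 3.14** (divergence with relative errors). *Let $\mathcal I\neq\emptyset$. For every $\rho\in(0,1)$ and every $\sigma>0$ there is a run with $\|x^k\|\to\infty$.*

*Proof.* Let $I$ be minimal in $\mathcal I$, and use the setting of (22). Given $(x^k,y^k)$ and $t\ge0$, let $s(t)$ minimize
$$\sigma\langle c,s\rangle+\sum_ly_l^k\exp\big(\sigma(As-b)_l\big)+\psi(s-t\bar d)-\langle p^k,s\rangle.$$
As for the exact step, the minimizer exists and is unique. It is continuous in $t$ by the implicit function theorem. Put
$$x(t)=s(t)-t\bar d,\qquad y(t)=y^k\exp\big(\sigma(As(t)-b)\big).$$
The optimality condition shows that $(s(t),x(t),y(t))$ satisfies (8). Call $t$ *admissible* if this triple also satisfies (5). The admissible set is closed and contains $0$.

We claim that for each $\varepsilon>0$ there is $M(\varepsilon)$ with the following property. If
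$$E_k(x^\star,y^\star)\le\delta,\qquad\min_ly_l^k\ge\varepsilon,\qquad\mu_k\ge M(\varepsilon),$$
then all $t\ge0$ are admissible.

Let $t$ be admissible. By (6), the bounds in (22) hold at $(x(t),y(t))$, and $s_H(t)=x_H(t)$. Thus $d=-s_I(t)$ satisfies
$$\sigma Ad=\log y^k-\log y(t)+O(1).$$
It follows that $\operatorname{res}(d)\le C(\varepsilon)$. By (11), we also have $\sigma(Ad)_l\ge\mu_k-C(\varepsilon)$ for $l\in J$. Lemma 3.6(ii) now shows that $\min_Id_i\to\infty$ as $\mu_k\to\infty$, uniformly in admissible $t$. For large $\mu_k$ we therefore have
$$D_\psi(s(t),x(t))\le\sum_{i\in I}\exp(-d_i)<\rho\varepsilon/2\le\rho D_\phi(y(t),y^k).$$
The last inequality follows from (9) and (11). So (5) is strict at every admissible $t$. The admissible set is thus both open and closed in $[0,\infty)$, which proves the claim.

Under the hypotheses of the claim, (6) gives $(1-\rho)D_\psi(s(t),x^k)\le\delta$ for all $t$. Since $D_\psi(\cdot,x^k)$ is coercive, $s(t)$ is bounded in $t$. Hence $\min_ly_l(t)\ge\varepsilon'$ for some $\varepsilon'>0$ independent of $t$, while $x_i(t)\to-\infty$ for $i\in I$. Choose $t$ so large that the next iterate satisfies $\mu_{k+1}\ge\max\{M(\varepsilon'),k+1\}$. The hypotheses of the claim then hold again. They hold initially if $(x_H^0,y^0)\in\mathcal U$ and $\mu_0$ is large. □

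## 4 Conclusion

Under Assumption 2.1, the Bregman proximal augmented Lagrangian method needs no level-bounded primal kernel when the solution set is bounded. For the exponential kernel on a solvable linear program with constant step-size, divergence is possible only along an escape set. Sufficiently large exact steps exclude it, whereas small steps or any positive relative tolerance permit it. We have determined the critical step-size when the minimum defining $\lambda$ is attained on a ray. For other programs, our results do not decide convergence in the range between the bounds of Theorems 3.12 and 3.11.

## References

[1] H. H. Bauschke and J. M. Borwein. "Legendre functions and the method of random Bregman projections". In: *Journal of Convex Analysis* 4.1 (1997), pp. 27–67.

[2] H. Chen, J. Fan, and A. M.-C. So. "A unified framework for iterate convergence of Bregman proximal methods". In: *arXiv preprint arXiv:2608.05536* (2026).

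[3] J. Eckstein. "Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming". In: *Mathematics of Operations Research* 18.1 (1993), pp. 202–226.

[4] L. H. Erbe and B. G. Zhang. "Oscillation of discrete analogues of delay equations". In: *Differential and Integral Equations* 2.3 (1989), pp. 300–309.

[5] A. J. Goldman and A. W. Tucker. "Theory of linear programming". In: *Linear Inequalities and Related Systems*. Princeton University Press, 1956, pp. 53–97.

[6] A. J. Hoffman. "On approximate solutions of systems of linear inequalities". In: *Journal of Research of the National Bureau of Standards* 49.4 (1952), pp. 263–265.

[7] E. Laude. "All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization". In: *arXiv preprint arXiv:2602.15710* (2026).

[8] E. Laude and P. Patrinos. "Anisotropic proximal gradient". In: *arXiv preprint arXiv:2210.15531* (2022).

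[9] E. Laude and P. Patrinos. "Bregman proximal augmented Lagrangian revisited: Relative errors, ergodic convergence and efficient first-order oracle". Manuscript, April 2023.

[10] F. Orabona. "Last-iterate convergence of optimistic multiplicative weight update". In: *arXiv preprint arXiv:2606.11773* (2026).

[11] R. T. Rockafellar. "The elementary vectors of a subspace of $R^N$". In: *Combinatorial Mathematics and Its Applications*. University of North Carolina Press, 1969, pp. 104–127.

[12] R. T. Rockafellar and R. J. Wets. *Variational Analysis*. New York: Springer, 1998.

[13] O. Shamir and T. Zhang. "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes". In: *International Conference on Machine Learning*. 2013, pp. 71–79.

[14] M. V. Solodov and B. F. Svaiter. "An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions". In: *Mathematics of Operations Research* 25.2 (2000), pp. 214–230.

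[15] P. Tseng and D. P. Bertsekas. "On the convergence of the exponential multiplier method for convex programming". In: *Mathematical Programming* 60 (1993), pp. 1–19.

[16] M. Zamani and F. Glineur. "Exact convergence rate of the last iterate in subgradient methods". In: *arXiv preprint arXiv:2307.11134* (2023).
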